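# Exact Facet Conditions and the Elimination of Fractional Vertices for the Multiple Knapsack Problem with Color Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope of the multiple knapsack problem with color constraints (MKCP), in which each knapsack may hold items of at most $K$ colors. For $K=2$, Dawande and Kalagnanam gave separate necessary conditions and sufficient conditions for a color constraint to define a facet. We give one condition that is both, for every $K$. We also give an exact facet test for single-knapsack inequalities with nonnegative integer coefficients, other than variable bounds. It is polynomial in the input length and the value of the right-hand side. With binary encoding of the inequality, the question is NP-hard.

The same authors state that every fractional vertex of the linear programming relaxation is cut off by a single-knapsack facet. We show that this is false in general. Without assignment restrictions, it holds for all weights and capacities exactly when there is one knapsack, or there are at most $K$ colors, or no color is repeated. With assignment restrictions, all valid inequalities on a small constant fraction of the knapsacks can leave an integrality gap arbitrarily close to $\mathrm e/(\mathrm e-1)$, which is the largest possible.

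**Key Words:** multiple knapsack problem; color constraints; facets; fractional vertices; integrality gap.

## 1 Introduction

This paper concerns the polyhedral structure of the MKCP. Weighted and colored items are assigned to knapsacks so as to maximize the assigned weight. Each knapsack has a capacity, accepts only certain items, and may receive at most $K$ colors. Dawande and Kalagnanam [6] introduced the problem for $K=2$ to model the use of surplus steel slabs. Items are orders, knapsacks are slabs, and a color is a route through the mill. Forrest, Kalagnanam and Ladanyi [11] later treated industrial instances by column generation.

The study in [6] leaves a gap between its necessary and its sufficient conditions for a color constraint to be a facet, and both are confined to $K=2$. It also asks which facets of the multiple knapsack polytope remain facets when colors are added. We know of no later work on these questions. We settle the first for every $K$ (Theorem 3.2). We answer the second for inequalities on one knapsack (Theorems 4.2 and 4.3).

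The last main result of [6] states that any basic fractional solution of the relaxation can be eliminated by a facet on one knapsack. This fails already for two knapsacks and four items. We prove the statement under an additional hypothesis (Theorem 5.2). For two or more knapsacks without assignment restrictions, this hypothesis is exactly what is needed for the statement to hold for all weights and capacities (Theorem 5.4). We then determine how badly the statement can fail in general (Theorem 6.2).

Section 2 gives the formulation. Section 3 treats the color constraints, and Section 4 treats other inequalities on one knapsack. Section 5 is devoted to basic fractional solutions, and Section 6 extends that analysis to inequalities on many knapsacks. Section 7 collects the conclusions.

## 2 Formulation of MKCP

| Symbol | Meaning |
|---|---|
| $N$, $M$ | sets of $n$ items and $m$ knapsacks |
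| $O_i$, $W_j$ | weight of item $i$ and capacity of knapsack $j$, both positive integers |
| $K$ | number of colors allowed in a knapsack, $K\ge1$ |
| $E\subseteq N\times M$ | allowed assignments, with $O_i\le W_j$ for $(i,j)\in E$ |
| $N_j$ | items allowed in knapsack $j$ |
| $x^j$ | the vector $(x_{ij})_{i\in N_j}$ |

Table 1: Notation

A *transversal* of $N_j$ is a subset with exactly one item of each color present in $N_j$. We use the second formulation of [6]. It maximizes $\sum_{(i,j)\in E}O_ix_{ij}$ over the integer points of the polytope $Q\subseteq\mathbb R^E_+$ given by

$$\sum_{i\in N_j}O_ix_{ij}\le W_j\qquad (j\in M),\tag{1}$$

$$\sum_{j:(i,j)\in E}x_{ij}\le1\qquad(i\in N),\tag{2}$$

$$\sum_{i\in S}x_{ij}\le K\qquad(j\in M,\ S\text{ a transversal of }N_j,\ |S|>K).\tag{3}$$

Let $P$ be the convex hull of these integer points. A *packing* of knapsack $j$ is a subset of $N_j$ with weight at most $W_j$ and at most $K$ colors. We identify sets with their incidence vectors, write $\pi(T)=\sum_{i\in T}\pi_i$, and let $P_j$ be the convex hull of the packings of $j$. Thus $P_j$ is the projection of $P$ onto $x^j$. An inequality is *individual* if it involves the variables of only one knapsack.

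**Example 1.** Let $K=2$ and take one knapsack of capacity 4. Items 1, 2, 3 have different colors and weights 1, 1, 3. Item 4 has weight 2. In version (a) it has the color of item 1, and in version (b) that of item 3. In both versions $x_1+x_2+x_3\le2$ is a color constraint. We shall see that it defines a facet only in version (a).

## 3 Dimension and Facets

The polytopes $P$ and $P_j$ contain the origin and all unit vectors, so they are full-dimensional. Consider an individual inequality

$$\pi x^j\le\beta,\qquad \pi\ge0,\quad\beta>0,\tag{4}$$

which is not a multiple of a bound $x_{ij}\le1$. A packing $T$ is *tight* if $\pi(T)=\beta$. The following reduction is familiar from the problem without colors [9, 13].

**Lemma 3.1** *If (4) is valid, the following are equivalent: it defines a facet of $P$; it defines a facet of $P_j$; the tight packings span $\mathbb R^{N_j}$.*

**Proof:** Since $\beta>0$, the inequality defines a facet of either polytope exactly when the tight integer points linearly span the ambient space. So the last two statements are equivalent, and the first implies them by projection.

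Suppose the tight packings span $\mathbb R^{N_j}$. Every item $i$ is missed by some tight packing. Otherwise $\pi/\beta$ and the unit vector of $i$ would agree on a spanning set, and (4) would be a multiple of a bound. Given $(i,j')\in E$ with $j'\ne j$, take a tight packing of $j$ that misses $i$. It gives a tight point of $P$ both with and without $i$ assigned to $j'$. Hence the tight points of $P$ span $\mathbb R^E$. □

### 3.1 The Color Constraints

Fix a knapsack $j$ and a transversal $S=\{s_1,\dots,s_k\}$ of $N_j$, where $k>K$. Let the weights of its items be $a_1\le\dots\le a_k$, and put $A=a_1+\dots+a_{K-1}$. For $i\in N_j\setminus S$, let $s(i)$ be the item of $S$ with the color of $i$. The first two conditions below parallel those of Balas [3] for knapsack facets with 0-1 coefficients. The third accounts for the colors.

**Theorem 3.2** *The color constraint (3) for $S$ and $j$ defines a facet of $P$ if and only if*

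1. $a_2+\dots+a_{K+1}\le W_j$,
2. $A+a_k\le W_j$, *and*
3. $A+\max\{a_K,O_{s(i)}\}+O_i\le W_j$ *for every* $i\in N_j\setminus S$.

**Proof:** A tight packing contains $K$ items of $S$, and these use all its permitted colors. So if it contains $i\notin S$, it also contains $s(i)$. The lightest $K$-subset of $S$ containing a given $s\in S$ has weight $A+\max\{a_K,O_s\}$. Hence conditions 2 and 3 say exactly that every item of $N_j$ lies in a tight packing. By Lemma 3.1 they are necessary. If condition 1 fails, every tight packing contains $s_1$. The face then lies in the second hyperplane $x_{s_1j}=1$ and is not a facet.

Now assume the three conditions. By the first, all $K$-subsets of $S_0=\{s_1,\dots,s_{K+1}\}$ are tight packings. They span $\mathbb R^{S_0}$, because the all-ones matrix minus the identity is nonsingular in order $K+1\ge2$. By the second, $\{s_1,\dots,s_{K-1},s_t\}$ is a tight packing for each $t>K+1$, so the span contains $\mathbb R^S$. By the third, each $i\notin S$ forms a tight packing with some $K$-subset of $S$. So the span is $\mathbb R^{N_j}$, and Lemma 3.1 applies. □

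The test takes $O(n)$ operations once $S$ is sorted. In Example 1, conditions 1 and 2 hold. Condition 3 reads $4\le4$ in version (a) and $6\le4$ in version (b).

Version (a) shows that the sufficient condition of [6, Theorems 3.6 and 3.10] is not necessary, since $\{1,3,4\}$ is a cover. Version (b) shows that the necessary condition of [6, Theorems 3.8 and 3.11] is not sufficient, since $\{1,2,4\}$ is not a cover. Version (b) is also a counterexample to Theorem 3.7 of [6], which is stated there without proof.

## 4 Other Individual Inequalities

Without colors, Chen and Zhu [4] proved that recognizing knapsack facets is $\mathsf D^p$-complete, and that it is polynomial for a fixed number of distinct coefficients. Cooper and Castro [5] compute dimensions of faces from a decision diagram that encodes the feasible set. We also use a network, but its nodes do not record weight. The weights enter only as arc lengths, so they may be arbitrarily large.

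### 4.1 Short Paths

Consider an acyclic digraph with arc lengths, in which every node lies on a path from a source $s$ to a sink $t\ne s$. Call an $s$–$t$ path *short* if its length is at most $W$. Fix a shortest path from $s$ to every node, and fix a spanning tree $R$ of shortest paths into $t$.

For an arc $e=(u,v)$, let $\Gamma_e$ consist of the fixed path to $u$, the arc $e$, and the path in $R$ from $v$ to $t$. This is a shortest $s$–$t$ path through $e$. Let $U$ be the set of arcs $e$ for which $\Gamma_e$ is short.

Deleting the arcs outside $U$ is a classical preprocessing step [1], and the polytope of short paths is studied in [12]. The next lemma may be known in that setting, and we include a proof.

**Lemma 4.1** *The arc incidence vectors of the paths $\Gamma_e$, $e\in U$, span the same linear space as those of all short paths.*

**Proof:** We may assume that a short path exists. Let $L$ be the span of the short paths. Every vector in $L$ is a real-valued $s$–$t$ flow supported on $U$. Such a flow is determined by its value and its entries on $U\setminus R$, because a circulation supported on a tree is zero. Hence $\dim L\le1+|U\setminus R|$.

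For $e\in U\setminus R$, the arc $e$ is the last arc of $\Gamma_e$ outside $R$. Order $U\setminus R$ by a topological order of the tails. The paths $\Gamma_e$, $e\in U\setminus R$, restricted to these coordinates, then form a triangular matrix with unit diagonal. If $e_0$ is the arc of $R$ leaving $s$, then $\Gamma_{e_0}$ is a short path lying within $R$. Together these are $1+|U\setminus R|$ independent vectors of $L$. □

### 4.2 The Facet Criterion

Let $\pi$ and $\beta$ in (4) be integral. Let $\sigma$ be the number of distinct subset sums of $\pi$ that are at most $\beta$, so that $\sigma\le\beta+1$. Number the items of $N_j$ so that each color class is consecutive.

The *state* at level $\ell$ of a set $T\subseteq\{1,\dots,\ell\}$ with at most $K$ colors consists of:

- the level $\ell$;
- the value $\min\{\pi(T),\beta+1\}$;
- the number of colors in $T$;
- a bit telling whether $T$ contains the color of item $\ell+1$ (zero at the last level).

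A state and the decision on item $\ell+1$ determine the next state. Take the states as nodes, with the state at level 0 as source. Skipping an item gives an arc of length 0. Taking item $i$, when the color limit permits, gives an arc of length $O_i$. This network has $O(nK\sigma)$ arcs and is built level by level.

Join every last-level state of value $\beta$ to a sink by an arc of length 0, and delete the nodes from which the sink cannot be reached. For each remaining arc $e$, let $T_e$ be the set of items taken along $\Gamma_e$.

**Theorem 4.2** *A valid integral inequality (4) defines a facet of $P$ if and only if those sets $T_e$ whose weight is at most $W_j$ have rank $|N_j|$. Both validity and this condition can be tested in time polynomial in $\sigma$ and the input length, with $K$ part of the input.*

**Proof:** With $W=W_j$, the short paths correspond exactly to the tight packings. The item set of a path is a linear function of its arc vector. By Lemma 4.1, the stated sets therefore span the same space as all tight packings. Lemma 3.1 gives the criterion.

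The inequality is valid exactly when, before the deletion, no last-level state of value $\beta+1$ is within distance $W_j$ of the source. We may assume $K\le n$. The two tests thus need only shortest path computations and the rank of a 0-1 matrix with $O(n^2\sigma)$ rows and at most $n$ columns. □

The test is polynomial for cover inequalities, sequentially up-lifted cover inequalities and $(1,d)$-configuration inequalities, since these have $\beta\le n$. If $\pi$ has $p$ distinct positive entries, then $\sigma\le(n+1)^p$. So the theorem extends the polynomial case of [4] to colors, and it also covers any number of distinct coefficients of polynomial magnitude.

### 4.3 Large Coefficients

Unless $\mathsf P=\mathsf{NP}$, the dependence on $\sigma$ cannot be removed, even for inequalities known to be facets without colors. As in [4], the reduction uses auxiliary items that generate all small sums.

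**Theorem 4.3** *Let $m=1$ and $K=2$. Given an inequality that is guaranteed to define a facet of the knapsack polytope without colors, it is NP-hard to decide whether it defines a facet of $P$.*

**Proof:** Take a subset sum instance with positive integers $u_1,\dots,u_r$ and target $0<g\le\sum_t u_t$. Let $B$ be the least power of two exceeding $\sum_t u_t$. Create the following items:

- red items with coefficients $u_1,\dots,u_r$, and six more with coefficient $B$;
- three blue items for each coefficient $1,2,4,\dots,B$;
- one green item $z$ with coefficient 0.

Put $\beta=6B+g$, $W=2\beta+1$, $O_z=1$, and $O_i=2\pi_i$ for $i\ne z$. A set $T$ respects the capacity exactly when $\pi(T)\le\beta$, so $\pi x\le\beta$ is valid.

We claim that the tight sets of red and blue items span $\mathbb R^{N\setminus\{z\}}$. Let $\alpha\in\mathbb R^{N\setminus\{z\}}$ vanish on all of them. Let $C$ be any five red items of coefficient $B$, so that $\beta-\pi(C)=B+g<2B$.

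Suppose $X$ and $Y$ are blue sets with $\pi(X)=\pi(Y)\le B$, and $X\cup Y$ has at most two items of each coefficient. The binary expansion of $B+g-\pi(X)$ gives a blue set $Z$, disjoint from $X\cup Y$, for which $C\cup X\cup Z$ and $C\cup Y\cup Z$ are tight. Hence $\alpha(X)=\alpha(Y)$. Apply this first to two single items of equal coefficient, and then to two items of coefficient $2^l$ against one of coefficient $2^{l+1}$. It follows that $\alpha=\lambda\pi$ on the blue items, for some $\lambda$.

For a red item $i$, choose $C$ with $i\notin C$. Both $C$ and $C\cup\{i\}$ can be completed to tight sets by blue items, so $\alpha_i=\lambda\pi_i$. Any tight set now gives $\lambda\beta=0$, which proves the claim.

So, with or without colors, the inequality defines a facet exactly when some tight feasible set contains $z$. Without colors, $z$ can be added to any tight set. With colors, the other items must be all blue or all red. The blue coefficients total $6B-3<\beta$. A red set of value $6B+g$ exists exactly when the subset sum instance has a solution. □

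## 5 Basic Fractional Solutions of the Linear Programming Relaxation

Gottlieb and Rao [13] proved that a basic fractional solution of the generalized assignment relaxation is always cut off by an individual facet. Say that an MKCP instance has the *elimination property* if every fractional vertex of $Q$ violates an individual inequality that defines a facet of $P$. Section 5 of [6] asserts this property for all instances with $K=2$.

We proceed in three steps. Theorem 5.2 gives a sufficient condition, Theorem 5.3 gives counterexamples, and Theorem 5.4 combines the two.

**Lemma 5.1** *A point $\bar x\in Q$ violates an individual facet of $P$ if and only if $\bar x^j\notin P_j$ for some $j$.*

**Proof:** An individual inequality valid for $P$ is valid for the corresponding $P_j$. Conversely, if $\bar x^j\notin P_j$, it violates a facet of $P_j$. This facet is not a bound, since $0\le\bar x\le1$. As $P_j$ is full-dimensional and down-monotone, the facet has the form (4), and Lemma 3.1 applies. □

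**Theorem 5.2** *Suppose that each $N_j$ has either at most $K$ colors or no repeated color. Then the instance has the elimination property.*

**Proof:** Otherwise there is a fractional vertex $\bar x$ with $\bar x^j\in P_j$ for all $j$. Let $F$ be its set of fractional coordinates. Let $F_j$ be those belonging to knapsack $j$, and put $f_j=|F_j|$. Restrict the rows of (1)–(3) that are tight at $\bar x$ to the coordinates $F$. Since $\bar x$ is a vertex, they have rank $|F|$.

By hypothesis, knapsack $j$ has at most one color row, and such a row consists of ones. Let $L_j$ be the span of its restricted tight capacity and color rows, and put $r_j=\dim L_j\le2$.

*Claim.* We have $r_j\le f_j/2$. In case of equality, $L_j$ contains the all-ones vector on $F_j$.

This is clear for $r_j=0$, so let $r_j\ge1$. Write $\bar x^j$ as a convex combination of packings with positive coefficients. These packings agree with $\bar x^j$ outside $F_j$ and satisfy its tight capacity and color rows with equality. Let $\mathcal F$ be the family of their restrictions to $F_j$. Each element of $F_j$ lies in some member of $\mathcal F$ and is missed by another. Since a tight row has positive entries, no member properly contains another. Hence $f_j\ge2$.

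If $f_j=2$, then $\mathcal F$ consists of the two singletons. Every tight row is then constant on $F_j$, so $r_j=1$ and the claim holds. The claim also holds if $r_j=1$ and $f_j\ge3$.

If $r_j=2$, the color row is tight. So $L_j$ contains the all-ones vector, and the members of $\mathcal F$ have equal size. Were $f_j=3$, the family would consist of all three singletons or all three pairs. Every tight row would again be constant on $F_j$, contradicting $r_j=2$. Thus $f_j\ge4$, and the claim is proved.

The nonzero restricted tight assignment rows have disjoint supports, each of size at least two. If there are $p$ of them, then

$$|F|\le p+\sum_jr_j\le\frac{|F|}2+\frac{|F|}2 .$$

So equality holds throughout. By the first equality, the span of these assignment rows meets $\sum_jL_j$ only in zero. By the second, their supports partition $F$ and $r_j=f_j/2$ for every $j$. Both spaces then contain the all-ones vector on $F$, a contradiction. □

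The proof allows the weight of an item to depend on the knapsack. It therefore extends the theorem of Gottlieb and Rao to knapsacks that also carry a cardinality constraint.

**Theorem 5.3** *For every $K\ge1$ and $m\ge2$, there is an instance with $E=N\times M$ and $m+K$ unit-weight items in which a fractional vertex of $Q$ satisfies every valid inequality involving fewer than $m$ knapsacks.*

**Proof:** Take items $u_1,\dots,u_m$ of one color and items $v_1,\dots,v_K$ of $K$ further distinct colors. Put $W_j=1$ for $j<m$ and $W_m=K+1$. Define $\bar x$ as follows, with all other coordinates zero.

- Knapsack $j<m$ receives one half of each of $u_j$ and $u_{j+1}$.
- Knapsack $m$ receives one half of each of $u_1,u_m,v_1$, and all of $v_2,\dots,v_K$.

Then $\bar x\in Q$. Let $x$ satisfy with equality all constraints that are tight at $\bar x$, including nonnegativity. Then $x_{v_tm}=1$ for $t\ge2$. Put $\lambda=x_{u_1m}$. The assignment rows of the $u_j$ and the capacity rows for $j<m$ give, in turn, $x_{u_jj}=1-\lambda$ and $x_{u_{j+1}j}=\lambda$, and finally $x_{u_mm}=1-\lambda$. The color rows of knapsack $m$ through $u_1$ and through $u_m$ give

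$$x_{u_1m}=1-x_{v_1m}=x_{u_mm}.$$

Hence $\lambda=1/2$ and $x=\bar x$, so $\bar x$ is a vertex.

It remains to show that, for each $\ell$, the point $\bar x$ agrees outside knapsack $\ell$ with the average of two feasible assignments. For $\ell=m$, the first assigns $u_j$ to $j$ and the second assigns $u_{j+1}$ to $j$, for all $j<m$. For $\ell<m$, use the following two.

| | knapsack $j<\ell$ | knapsack $j$, $\ell<j<m$ | knapsack $m$ |
|---|---|---|---|
| first | $u_{j+1}$ | $u_j$ | $u_1,u_m,v_2,\dots,v_K$ |
| second | $u_j$ | $u_{j+1}$ | $v_1,\dots,v_K$ |

□

For $m=K=2$ this is the announced counterexample with four items. Knapsack 1 is tight, yet no cover inequality is violated.

Restricting attention to optimal vertices does not help. Let $E$ be the support of $\bar x$. The objective is then half the sum of the assignment rows of the $u_j$, the capacity rows for $j<m$, and the two color rows. All these are tight, so $\bar x$ is an optimal vertex.

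We now turn to the case $E=N\times M$, in which the polyhedral analysis of [6] is set.

**Theorem 5.4** *Fix $m$, $K$ and a coloring of $n$ items with exactly $k$ colors, and let $E=N\times M$. The elimination property holds for all weights and capacities if and only if $m=1$, or $k\le K$, or $k=n$.*

**Proof:** A fractional vertex of $Q$ is not in $P$, since it would otherwise be a vertex of $P$. If $m=1$, then $P=P_1$ and Lemma 5.1 applies. Theorem 5.2 covers the cases $k\le K$ and $k=n$.

Otherwise there are two knapsacks, two items of one color, and $K$ items of further distinct colors. Place the two-knapsack instance of Theorem 5.3 on them, and set all other weights and capacities to 1. The relaxation of the small instance is the face of $Q$ on which all other variables vanish. So its vertex $\bar x$, extended by zeros, is a fractional vertex of $Q$ with $\bar x^j\in P_j$ for every $j$. □

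## 6 Extension to Inequalities on Many Knapsacks

A point that survives all individual inequalities has value at most $\mathrm e/(\mathrm e-1)$ times the integer optimum. This follows from the rounding argument of Fleischer, Goemans, Mirrokni and Sviridenko [10]. Given $x\in Q$ with every $x^j\in P_j$, draw independently for each $j$ a packing with mean $x^j$, and keep one copy of each item drawn. Item $i$ is assigned with probability

$$1-\prod_j(1-x_{ij})\ \ge\ (1-1/\mathrm e)\sum_jx_{ij}.$$

We show that this bound is approached by vertices of $Q$, and that these vertices can survive far more than the individual inequalities. The use of locally sparse random structures goes back to Erdős [7] and, for integrality gaps, to Arora et al. [2]. The coverage count is of the kind used by Feige [8]. We need in addition a rank property, which makes the fractional point a vertex.

**Lemma 6.1** *Let $q\ge3$ be odd, $K\ge1$ and $\eta>0$. There are an integer $D$ and a $\delta>0$ such that, for all large $m$, some list $H$ of $Dm$ subsets of $M$, each of size $q$, has the following properties.*

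*(a) The incidence matrix of $H$ has rank $m$.*

*(b) Every $T\subseteq M$ with $|T|\le\delta m$ has a labeling $\varphi:T\to\mathbb Z_q$ that is injective on $h\cap T$ for each $h\in H$.*

*(c) Suppose each element of $M$ picks at most $K$ out of $Kq$ colors. Then at most $\big(1-(1-1/q)^q+\eta\big)KqDm$ pairs $(h,c)$ have the color $c$ picked by an element of $h$.*

**Proof:** For each $j\in M$, form $D$ independent $q$-tuples with first entry $j$, called the root. The other entries are independent and uniform in $M$. For large $m$, the probability that no tuple has a repeated entry is at least $(1-q^2/m)^{Dm}$, which has a positive limit. It therefore suffices to exclude three events of probability $o(1)$. We write $\tau=t/m$ and use $\binom mt\le(\mathrm e/\tau)^t$.

(a) Fix a set $T$ of size $t\ge1$. A tuple rooted in $T$ has an even number of entries in $T$ with probability

$$\tfrac12\big(1-(1-2\tau)^{q-1}\big)\le\min\{\tfrac12,q\tau\},$$

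where we use that $q-1$ is even. The $D$-th power of this bound is at most $2^{2-D}q^2\tau^2$. Take $D$ so large that $\mathrm e\,q^22^{2-D}\le1/2$. The probability that some nonempty $T$ meets every tuple an even number of times is then at most

$$\sum_{t=1}^m(\tau/2)^t\le\sum_{t\ge1}\frac tm\,2^{-t}=\frac2m .$$

Outside this event the incidence matrix has rank $m$ modulo 2, and hence over the reals.

(b) Fix a set $T$ of size $t\ge1$. For a tuple $h$ with $r$ entries in $T$, put $X_h=\max\{r-1,0\}$, and let $X_T=\sum_hX_h$. If $h$ is rooted in $T$, then $\mathbb E\,\tau^{-X_h}=(2-\tau)^{q-1}\le2^q$. Otherwise

$$\mathbb E\,\tau^{-X_h}\le1+\sum_{r\ge2}\binom{q-1}r\tau^r\tau^{1-r}\le1+2^q\tau .$$

Hence $\mathbb E\,\tau^{-X_T}\le B^t$, where $B=(2^q\exp(2^q))^D$. By Markov's inequality, the probability that some nonempty $T$ with $|T|\le\delta m$ has $X_T\ge7|T|/6$ is at most

$$\sum_{1\le t\le\delta m}\big(\mathrm eB\,\tau^{1/6}\big)^t .$$

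Put $\delta=(2\mathrm eB)^{-6}$. The $t$-th term is at most $2^{-t}$ and tends to zero for fixed $t$, so the sum is $o(1)$.

Suppose now that no tuple has a repeated entry and that (b) fails. Take a minimal $T$ with no labeling. Each $j\in T$ shares a member of $H$ with at least $q$ other elements of $T$, since otherwise a labeling of $T\setminus\{j\}$ would extend. So $j$ lies in at least two members $h$ with $|h\cap T|\ge2$. If it lies in exactly two, one of them has $|h\cap T|\ge3$. Therefore

$$X_T=\sum_{j\in T}\sum_{h\ni j}\Big(1-\frac1{|h\cap T|}\Big)\ge\min\Big\{\frac12+\frac23,\ \frac32\Big\}|T|=\frac76|T|,$$

which is the excluded event.

(c) Fix the picks, and let $p_c$ be the fraction of $M$ that picks $c$. Then $\sum_cp_c\le K$. Each element is the root of equally many tuples, so the expected number of pairs in question is $Dm\sum_c(1-(1-p_c)^q)$. By concavity and monotonicity, this is at most $(1-(1-1/q)^q)KqDm$.

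The number of pairs is a sum of $Dm$ independent variables in $[0,Kq]$. By Hoeffding's inequality, it exceeds its mean by $\eta KqDm$ with probability at most $\exp(-2\eta^2Dm)$. There are at most $2^{Kqm}$ choices of picks, so the union bound is $o(1)$ if also $D\ge Kq/\eta^2$. □

**Theorem 6.2** *For every $K\ge1$ and $\varepsilon>0$ there is a $\delta>0$ such that, for all large $m$, some instance with assignment restrictions, $m$ knapsacks and $O(m)$ unit-weight items has the following properties.*

1. *The relaxation has a unique optimal solution $\bar x$, which is therefore a vertex of $Q$.*
2. *The point $\bar x$ satisfies every valid inequality for $P$ that involves at most $\delta m$ knapsacks.*
3. *The integer optimum is at most $1-1/\mathrm e+\varepsilon$ times the value of $\bar x$.*

**Proof:** Choose an odd $q\ge3$ with $(1-1/q)^q\ge1/\mathrm e-\varepsilon/2$, and apply Lemma 6.1 with $\eta=\varepsilon/2$. The colors are the elements of $\mathbb Z_q\times\{1,\dots,K\}$. For each $h\in H$ and each color $c$, create a unit-weight item $(h,c)$ of color $c$, allowed exactly in the knapsacks of $h$. Thus $n=KqDm$. Give every knapsack capacity $n$.

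Let $\bar x$ equal $1/q$ on all of $E$. It lies in $Q$ and has value $n$, so it is optimal. Part 3 now follows from (c).

For part 1, let $x$ be any optimal solution, so that all rows (2) are tight. Let $y_j^c$ be the largest $x_{ij}$ over the items $i\in N_j$ of color $c$. The color constraints give $\sum_cy_j^c\le K$. For every $h\in H$,

$$Kq=\sum_c\sum_{j\in h}x_{(h,c)j}\le\sum_{j\in h}\sum_cy_j^c\le Kq .$$

Hence $x_{(h,c)j}=y_j^c$ for all $j\in h$, and $\sum_{j\in h}y_j^c=1$ for all $h$ and $c$. By (a), the only solution is $y_j^c=1/q$. So $x=\bar x$.

For part 2, let $T$ be the set of knapsacks involved, and take the labeling $\varphi$ from (b). For $u\in\mathbb Z_q$, give each $j\in T$ all its allowed items whose color has first coordinate $\varphi(j)+u$, and leave the other knapsacks empty. Each knapsack receives at most $K$ colors, and by (b) no item is assigned twice. The average of these $q$ feasible assignments agrees with $\bar x$ on the knapsacks of $T$. So $\bar x$ satisfies the inequality. □

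All capacity constraints are slack at this vertex. The gap is caused by the colors and the assignment restrictions alone.

## 7 Summary and Conclusions

We obtained three groups of results on the MKCP.

First, for every color limit $K$, three explicit conditions decide whether a color constraint defines a facet.

Second, whether an integral individual inequality of the form (4) defines a facet is decided by the rank of $O(nK\beta)$ explicitly computed packings. For large coefficients the question is NP-hard, even for $K=2$ and for facets of the polytope without colors.

Third, without assignment restrictions, individual facets eliminate all fractional vertices for all weights and capacities exactly when $m=1$, there are at most $K$ colors, or no color is repeated. With assignment restrictions, the worst-case ratio between the value of a surviving vertex and the integer optimum is $\mathrm e/(\mathrm e-1)$.

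Two questions remain open. One is to find a facet criterion for inequalities on several knapsacks. The other is to extend the classification of Theorem 5.4 to an arbitrary set $E$ of allowed assignments.

## References

[1] Aneja, Y. P., Aggarwal, V. and Nair, K. P. K. (1983) *Shortest chain subject to side constraints,* Networks, 13, 295-302.

[2] Arora, S., Bollobás, B., Lovász, L. and Tourlakis, I. (2006) *Proving integrality gaps without knowing the linear program,* Theory of Computing, 2, 19-51.

[3] Balas, E. (1975) *Facets of the knapsack polytope,* Mathematical Programming, 8, 146-164.

[4] Chen, R. and Zhu, H. (2022) *The complexity of recognizing facets for the knapsack polytope,* arXiv:2211.03311.

[5] Cooper, M. and Castro, M. (2026) *Beyond hand-derived inequalities: Decision diagrams for cut generation in binary polynomial optimization,* arXiv:2607.28511.

[6] Dawande, M. and Kalagnanam, J. (1998) *The multiple knapsack problem with color constraints,* Research Report RC 21138, IBM T. J. Watson Research Center.

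[7] Erdős, P. (1962) *On circuits and subgraphs of chromatic graphs,* Mathematika, 9, 170-175.

[8] Feige, U. (1998) *A threshold of ln n for approximating set cover,* Journal of the ACM, 45, 634-652.

[9] Ferreira, C. E., Martin, A. and Weismantel, R. (1993) *Facets for the multiple knapsack problem,* Preprint SC 93-04, Konrad-Zuse-Zentrum, Berlin.

[10] Fleischer, L., Goemans, M. X., Mirrokni, V. S. and Sviridenko, M. (2011) *Tight approximation algorithms for maximum separable assignment problems,* Mathematics of Operations Research, 36, 416-431.

[11] Forrest, J. J. H., Kalagnanam, J. and Ladanyi, L. (2006) *A column-generation approach to the multiple knapsack problem with color constraints,* INFORMS Journal on Computing, 18, 129-134.

[12] Garcia, R. (2009) *Resource constrained shortest paths and extensions,* Ph.D. thesis, Georgia Institute of Technology.

[13] Gottlieb, E. S. and Rao, M. R. (1990) *The generalized assignment problem: Valid inequalities and facets,* Mathematical Programming, 46, 31-52.
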